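# Strongly Polynomial Approximation of Monotone Complementarity Problems with Entropy and Power Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonlinear complementarity problems whose operator is a monotone affine map, not necessarily symmetric, plus a sum of monotone logarithmic, exponential and power terms. The exponents belong to a fixed finite set, and all other data are arbitrary real numbers. Let $N$ be the number of variables and terms. We show that $O(N^3(\log^3N+\log(1/\epsilon)))$ linear programs suffice to detect unsolvability or to find a solution with backward error $\epsilon$. Such a point solves the problem exactly after each nonlinear term and the symmetric part of the matrix have been rescaled by factors between $e^{-\epsilon}$ and $e^{\epsilon}$. Together with the recent strongly polynomial algorithm for linear programming, this gives a bound of $N^{O(1)}\log(2/\epsilon)$ operations on a real-number machine with exp and log. No starting point, bound on the solution or condition number is involved.

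**Key words:** Complementarity problem, entropy optimization, strongly polynomial algorithm, backward error.

**AMS(MOS) classification:** 90C33, 90C25, 68Q25

## 1 Introduction

This paper joins three lines of research on the complexity of optimization with real data.

The first concerns interior-point methods for nonlinear problems. Potra and Ye [13] gave a potential reduction algorithm for monotone nonlinear complementarity problems (NCP) under a scaled Lipschitz condition, with no symmetry assumption on the Jacobian. Their leading example is entropy optimization [12]. Their iteration bounds depend on the potential of a strictly feasible starting point and on a scaled inverse Jacobian at the solution. Neither quantity can be bounded in terms of the dimension.

The second line removes such quantities from linear programming (LP). Tardos [19] and Vavasis and Ye [20] removed the dependence on the objective and the right-hand side. The complete removal is Smale's ninth problem [16], and barrier path-following methods cannot achieve it [1]. It was recently achieved by OpenAI [11]; see [17] for a sharper bound.

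The third line asks for similar results for nonlinear problems. Hochbaum [6] proved that, in the algebraic tree model, a prescribed absolute accuracy in the solution of a separable convex program cannot be reached in a number of steps independent of the data. Positive results are known for special structures:

- matrix scaling [8] and frame scaling [5], with bounds polynomial in the dimension and $\log(1/\epsilon)$;
- certain convex flow problems [21];
- separable quadratic programs, with a bound depending on the constraint matrix [4].

Hochbaum and Shanthikumar [7] reduce separable convex programs to LPs, but their bound involves the range of the variables and the subdeterminants.

We prove a bound independent of the data for monotone NCPs built from an arbitrary monotone matrix and from logarithms, exponentials and fixed powers of affine forms. The class contains entropy maximization under arbitrary linear constraints, proportionally fair allocation, traffic equilibria with polynomial delays, and logit equilibria of zero-sum games. To our knowledge no such bound was known even for the first of these problems with the accuracy required here.

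Accuracy is measured by the backward error of each term separately. If only the optimal value of a homogeneous convex program is wanted, a polyhedral approximation as in [2] often reduces the problem to one LP. An equilibrium, however, must be accurate for every agent, commodity or strategy, however small. The terms may operate at scales that are unknown and arbitrarily far apart, and the main task is to find these scales.

In Section 2 we define the problem and put it in a normal form. In Section 3 we attach an energy to each nonlinear term and show that one LP compares the largest energy with a given number. Section 4 develops a bisection whose length depends only on the dimension, and Section 5 uses it to find the largest energy. In Section 6 we locate a term that nearly attains this energy. In Section 7 we replace that term by a short staircase, repeat, and obtain the main result, Theorem 7.3.

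Several ingredients have classical origins. Staircase approximations of monotone curves go back to Minty [10], parametric search to Megiddo [9], and the fixing of one variable per phase to Tardos [19].

Throughout the paper an *operation* is an arithmetic operation, a comparison, or an evaluation of exp or log, performed exactly on real numbers. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and all constants in $O(\cdot)$, depend only on the set of exponents $\mathcal P$ introduced below.

## 2 A normal form for complementarity problems with entropy and power terms

Fix a finite set $\mathcal P$ of nonzero real numbers with $1\in\mathcal P$. The *basic functions* are

$$t_+^p\ \ (p\in\mathcal P,\ p>0),\qquad -t^p\ \ (p\in\mathcal P,\ p<0),\qquad \log t,\qquad e^t, \tag{2.1}$$

where $t_+=\max(t,0)$. The second and third are defined for $t>0$. All are nondecreasing. Let

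$$F(y)=My+q+\sum_{j=1}^k w_j\,\varphi_j(a_j^Ty+d_j)\,a_j, \tag{2.2}$$

where the $\varphi_j$ are basic functions, $w_j>0$, $d_j\in\mathbb R$, $a_j,q\in\mathbb R^n$, and $S=(M+M^T)/2$ is positive semidefinite. Then $F$ is monotone on its domain. The problem is to find $y$ in this domain with

$$y\ge0,\qquad F(y)\ge0,\qquad y^TF(y)=0. \tag{2.3}$$

Free variables, and hence linear equations with their multipliers, are included by the usual splitting into two nonnegative variables.

**Definition 2.1** A vector $y$ is an *$\epsilon$-solution* of (2.3) if it is an exact solution after the following changes, for some numbers $\theta_j$ with $|\theta_j|\le\epsilon$:

- each power or exponential $\varphi_j(t)$ is replaced by $e^{\theta_j}\varphi_j(t)$;
- each logarithm $\log t$ is replaced by $\log(e^{\theta_j}t)$;
- $S$ is replaced by a symmetric matrix $\tilde S$ with $e^{-\epsilon}S\preceq\tilde S\preceq e^{\epsilon}S$.

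The skew part of $M$ and the data $q,a_j,d_j$ are not changed.

By a *curve* we mean a maximal monotone subset $\Gamma$ of $\mathbb R^2$. It is the graph of the subdifferential of a closed proper convex function $f$. Its *gap* $g(x,s)=f(x)+f^*(s)-xs$ is nonnegative and vanishes exactly on $\Gamma$. Adding the subgradient inequalities for $f$ and $f^*$ gives

$$(x-x')(s-s')\ge-g(x,s)\qquad\text{for }(x',s')\in\Gamma. \tag{2.4}$$

A *staircase* is a curve made of finitely many horizontal and vertical segments, possibly unbounded. For a staircase, $f$ and $f^*$ are polyhedral and can be written down from the corners.

An affine subspace $\mathcal A\subset\mathbb R^N\times\mathbb R^N$ is *neutral* if it has dimension $N$ and

$$(x-x')^T(s-s')=0\qquad\text{for all }(x,s),(x',s')\in\mathcal A. \tag{2.5}$$

Fixing $(x',s')$ shows that $x^Ts$ is an affine function on $\mathcal A$. Given such a space and curves $\Gamma_1,\dots,\Gamma_N$, the *normal problem* is

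$$\text{find } z=(x,s)\in\mathcal A\ \text{ with }(x_i,s_i)\in\Gamma_i,\quad i=1,\dots,N. \tag{2.6}$$

We may assume $N\ge2$. Each $\Gamma_i$ will be either a staircase with $O(N)$ segments or the graph $s=\psi(x)$, $x>0$, of one of the following four types. A curve of type P also contains the ray $\{0\}\times(-\infty,0]$.

| type | $\psi(x)$ | energy $E(x)$ | wall $\sigma(\gamma)$ |
|---|---|---|---|
| P $(0<\alpha<1)$ | $x^{(1-\alpha)/\alpha}$ | $x^{1/\alpha}$ | $\gamma^{1-\alpha}$ |
| R $(\alpha>1)$ | $-x^{(1-\alpha)/\alpha}$ | $x^{1/\alpha}$ | $-\gamma^{1-\alpha}$ |
| L $(\alpha=1)$ | $\log x$ | $x$ | $\log\gamma$ |
| B $(w>0)$ | $-w/x$ | $w$ | $0$ |

The numbers $\alpha$ range over a finite set determined by $\mathcal P$, and $\alpha_0\le1$ denotes its smallest element. For types P, R and L, the point of energy $\gamma>0$ is $(\gamma^\alpha,\sigma(\gamma))$.

In all four cases $x^2\psi'(x)$ is a constant multiple of $E(x)$, and

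$$c\,E(X)/X^2\le\psi'(u)\le C\,E(X)/X^2\qquad\text{for }X/3\le u\le3X. \tag{2.7}$$

This takes the place of the scaled Lipschitz condition. Suppose that $(u,v)$ and $(u',v')$ lie on a curve of type P, R or L, with $u'>0$ and $E(u')\ge(1+r)E(u)$ for some $0<r\le1$. Then $u\le(1+r)^{-\alpha}u'$, and (2.7) gives

$$u'-u\ge c\,r\,u',\qquad v'-v\ge c\,r\,E(u')/u'. \tag{2.8}$$

A point $z\in\mathcal A$ is an *$\epsilon$-solution* of (2.6) if $(x_i,s_i)\in\Gamma_i$ for each staircase, and $(e^{\theta_i}x_i,s_i)\in\Gamma_i$ with some $|\theta_i|\le\epsilon$ for each other curve.

**Lemma 2.2** *In polynomially many operations, problem (2.3) can be written as an equivalent normal problem with $N\le3n+k$. Every $\epsilon$-solution of the normal problem gives an $\epsilon$-solution of (2.3).*

**Proof.** Factor $S=\sum_lr_lr_l^T$ with at most $n$ terms, and write
$$r_lr_l^Ty=(r_l^Ty)_+\,r_l+(-r_l^Ty)_+\,(-r_l).$$
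At most one of these two terms is nonzero at a given $y$. Rescaling them therefore amounts to an allowed change of $S$. So we may assume that $M$ is skew-symmetric.

Let $y$ and $v$ be free. Put $u_j=a_j^Ty+d_j$ and $\bar s=-(My+q+\sum_jv_ja_j)$. The pairs $(y_i,\bar s_i)$ and $(u_j,v_j)$ describe a neutral space. Problem (2.3) says that each $(y_i,\bar s_i)$ lies on the staircase $\{x\ge0,\ s\le0,\ xs=0\}$ and that $v_j=w_j\varphi_j(u_j)$.

Drop the index $j$, put $\zeta=w^{-1/(p+1)}$ when $p\ne-1$, and change coordinates as follows.

| $\varphi(t)$ | $(x,s)$ | type |
|---|---|---|
| $t_+^p$ | $(\zeta v,\ u/\zeta)$ | P, $\alpha=p/(p+1)$ |
| $-t^p,\ -1<p<0$ | $(u/\zeta,\ \zeta v)$ | R, $\alpha=1/(p+1)$ |
| $-t^p,\ p<-1$ | $(-\zeta v,\ -u/\zeta)$ | R, $\alpha=p/(p+1)$ |
| $-1/t$ | $(u,\ v)$ | B |
| $\log t$ | $(wu,\ v/w+\log w)$ | L |
| $e^t$ | $(v,\ u+\log w)$ | L |

Each change preserves the product of increments, and hence neutrality. In each row, multiplying $x$ by $e^\theta$ with $|\theta|\le\epsilon$ corresponds to a change allowed by Definition 2.1. □

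We use the equilibrium theorem of monotropic programming [15, Chapter 11]. Let $V\subset\mathbb R^m$ be a subspace and let $\Gamma_1,\dots,\Gamma_m$ be curves. Suppose that some vector of $V$ has its components in the domains of the curves, and that some vector of $V^\perp$ has its components in their ranges. Then there are $u\in V$ and $v\in V^\perp$ with $(u_j,v_j)\in\Gamma_j$ for all $j$.

**Lemma 2.3** *Problem (2.6) is solvable if and only if some $z\in\mathcal A$ has $x_i\in\operatorname{dom}\Gamma_i$ and $s_i\in\operatorname{range}\Gamma_i$ for all $i$. This can be decided by one LP. If all curves are staircases and the problem is solvable, one LP finds a solution.*

**Proof.** Necessity is clear. For sufficiency, translate $\mathcal A$ and the curves so that $\mathcal A$ is a linear space. By (2.5) and a dimension count, $\mathcal A^\perp=\{(s,x):(x,s)\in\mathcal A\}$.

Apply the equilibrium theorem to $\mathcal A$ with the curves $\Gamma_i$ and their inverses. We obtain $z,z'\in\mathcal A$ with $(x_i,s_i')\in\Gamma_i$ and $(x_i',s_i)\in\Gamma_i$. The numbers $(x_i-x_i')(s_i'-s_i)$ are nonnegative and have sum zero. Hence $x_i=x_i'$ or $s_i=s_i'$, and in both cases $(x_i,s_i)\in\Gamma_i$.

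The criterion is a system of linear inequalities. The strict ones are handled by maximizing a common slack, capped at 1. For staircases, the sum of the gaps is a polyhedral convex function on $\mathcal A$ whose zeros are the solutions. □

## 3 The energy of a solution and a linear programming test

In Sections 3–6 we fix a solvable normal problem and a solution $z^*$. Let $\mathcal S$ be the set of indices of the staircases, and let $\mathcal N$ be the set of the remaining indices. Put

$$E_i^*=E_i(x_i^*),\qquad E=\max_{i\in\mathcal N}E_i^*,\qquad \tau^*=\log E.$$

We assume that $E>0$; the case $E=0$ is treated in Section 7. By (2.5) and monotonicity, two solutions satisfy $(x_i-x_i')(s_i-s_i')=0$ for each $i$. So $x_i^*$ is unique for $i\in\mathcal N$, and $E$ does not depend on the choice of $z^*$.

Let $\bar w$ be the largest energy of a curve of type B, with $\bar w=0$ if there is none. Then $\bar w\le E$.

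For $\gamma>0$ and $i\in\mathcal N$ with $E_i^*\le\gamma$, we have

$$s_i^*\le\sigma_i(\gamma),\qquad x_i^*\,(\sigma_i(\gamma)-s_i^*)\le\gamma. \tag{3.1}$$

Indeed, the product is at most $x_i^*\gamma^{1-\alpha_i}$ for type P and at most $E_i^*$ for types R and B. For type L it equals $E_i^*\log(\gamma/E_i^*)$.

Given $\sigma\in\mathbb R^{\mathcal N}$, call $z\in\mathcal A$ *admissible for $\sigma$* if $x_i\ge0$ and $s_i\le\sigma_i$ for $i\in\mathcal N$. Define

$$G_\sigma(z)=\sum_{i\in\mathcal S}g_i(x_i,s_i)+\sum_{i\in\mathcal N}x_i(\sigma_i-s_i). \tag{3.2}$$

Since $x^Ts$ is affine on $\mathcal A$, this is a polyhedral convex function on $\mathcal A$.

**Lemma 3.1** *If $z$ is admissible for $\sigma$, then*
$$\sum_{i\in\mathcal N}(x_i-x_i^*)(\sigma_i-s_i^*)\le G_\sigma(z). \tag{3.3}$$

**Proof.** For $i\in\mathcal N$,
$$(x_i-x_i^*)(s_i-s_i^*)+x_i(\sigma_i-s_i)=x_i(\sigma_i-s_i^*)+x_i^*(s_i^*-s_i)\ge(x_i-x_i^*)(\sigma_i-s_i^*).$$
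Sum these inequalities, and use (2.5) and, for $i\in\mathcal S$, (2.4). □

**Lemma 3.2** *Let $z$ be admissible for $\sigma(\gamma)$, with $G_{\sigma(\gamma)}(z)\le\Lambda\gamma$ and $\Lambda\ge N$. Inequalities involving $\alpha_i$ refer to all curves of types P, R and L.*

*(i) If $\gamma\ge E$, then $x_i(\sigma_i(\gamma)-s_i^*)\le2\Lambda\gamma$ for $i\in\mathcal N$. If $\gamma\ge2E$, then also $x_i\le C\Lambda\gamma^{\alpha_i}$.*

*(ii) If $\gamma\ge\bar w$ and $x_i\le\gamma^{\alpha_i}$, then $E\le C\Lambda\gamma$.*

*(iii) If $\gamma\ge\bar w$ and $x_i\le\Lambda\gamma^{\alpha_i}$, then $E\le C\Lambda^C\gamma$.*

**Proof.** (i) By (3.1) and (3.3), the nonnegative numbers $x_i(\sigma_i(\gamma)-s_i^*)$ have sum at most $(\Lambda+N)\gamma$. If $\gamma\ge2E$, then (2.8) gives $\sigma_i(\gamma)-s_i^*\ge c\gamma^{1-\alpha_i}$.

(ii) We may assume $E\ge2\gamma$. A term of (3.3) with $E_i^*\le\gamma$ is at least $-\gamma$. A term with $E_i^*>\gamma$ is not of type B, and it is at least
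$$(x_i^*-\gamma^{\alpha_i})(s_i^*-\sigma_i(\gamma))\ge0.$$
When $E_i^*=E$, this product is at least $cE$ by (2.8). Thus $cE\le(\Lambda+N)\gamma$.

(iii) Put $\gamma'=\Lambda^{1/\alpha_0}\gamma$. Then $z$ is admissible for $\sigma(\gamma')$, and $x_i\le(\gamma')^{\alpha_i}$. The table of walls shows that $\gamma^{\alpha_i}(\sigma_i(\gamma')-\sigma_i(\gamma))\le\gamma'$. Hence
$$G_{\sigma(\gamma')}(z)\le\Lambda\gamma+N\Lambda\gamma'\le2\Lambda^2\gamma',$$
and (ii) applies to $\gamma'$. □

Let $\Omega(\gamma)$ be the polyhedron of all $z$ that are admissible for $\sigma(\gamma)$ and satisfy

$$G_{\sigma(\gamma)}(z)\le N\gamma,\qquad x_i\le\gamma^{\alpha_i}\ \text{ for types P, R, L}. \tag{3.4}$$

We *accept* a number $\tau$ if $e^\tau\ge\bar w$ and $\Omega(e^\tau)\neq\emptyset$. Otherwise we *reject* it. This test takes one LP. By (3.1), $z^*\in\Omega(\gamma)$ whenever $\gamma\ge E$. Together with Lemma 3.2(ii) this gives the following.

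**Corollary 3.3** *Every $\tau\ge\tau^*$ is accepted. If $\tau$ is accepted, then $\tau^*\le\tau+\kappa$, where $\kappa=\log(CN)$ is known and positive.*

## 4 A bisection whose length is independent of the data

Ordinary bisection would locate $\tau^*$ in a number of tests that grows with $|\tau^*|$. We avoid this by keeping the endpoints in a set whose differences have few orders of magnitude.

Let $\mathbb A$ consist of $-1,0,1$ and all the numbers $\alpha$ and $1-\alpha$. An *exponential sum* is a function $\sum_{\nu\in\mathbb A}b_\nu e^{\nu\tau}$. Its *critical values* are the points where two nonzero terms have the same absolute value.

Fix a constant $K\ge1$ with the following property. At distance at least $K$ from the critical values of a nonzero sum, one term *dominates*: its absolute value is at least twice the sum of the absolute values of the others.

For $\omega\in\mathbb R^r$ and integers $r,D\ge2$, let $\Pi$ be the set of integer polynomials $P$ in $r$ variables such that $P(\omega)\neq0$, $\deg P\le D$, and the absolute values of the coefficients have sum at most $2^D$. Put

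$$\Theta=\left\{\frac{\log|P(\omega)|-\log|P'(\omega)|}{\nu-\nu'}:\ P,P'\in\Pi,\ \ \nu,\nu'\in\mathbb A,\ \nu\ne\nu'\right\}. \tag{4.1}$$

Note that $0\in\Theta$. The first half of the next proof uses a maximal dissociated set, a standard device of additive combinatorics [18]. The second half is a version of a lemma of Goemans reported in [14].

**Lemma 4.1** *Let $\delta_1,\dots,\delta_T$ be differences of elements of $\Theta$, with $\delta_1\ge1$ and $\delta_{j+1}\ge\frac32\delta_j$. Then $T=O(r\log^2(rD))$, uniformly in $\omega$.*

**Proof.** Call $P_1,\dots,P_m\in\Pi$ *separated* if the sums of the numbers $\log|P_j(\omega)|$ over any two distinct subsets of $\{1,\dots,m\}$ differ by more than 1.

The $2^m$ products $P_U=\prod_{j\in U}P_j$ have degree at most $mD$. A sum of some of these products has at most $(mD+1)^r$ coefficients, each of absolute value at most $2^{m+mD}$. There are $2^{2^m}$ such sums. Therefore, if
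$$2^m>(m+mD+2)(mD+1)^r,$$
two of them are the same polynomial. This gives a nontrivial identity $\sum\pm P_U=0$.

For a separated family no such identity can hold, because the largest $|P_U(\omega)|$ in it exceeds the sum of the others. So every separated family has $m=O(r\log(rD))$.

Take a maximal separated family and put $g_j=\log|P_j(\omega)|$. By maximality, $\log|P(\omega)|$ is within 1 of a combination of the $g_j$ with coefficients in $\{-1,0,1\}$, for every $P\in\Pi$. Consequently each $\delta_j$ is within a constant $C_0$ of an integer combination of the $m'=O(m)$ numbers $g_l/(\nu-\nu')$, with coefficients of absolute value at most 4.

Choose $\ell=O(r\log^2(rD))$ with $2^\ell>(8\ell+1)^{m'}$. Discard the $O(1+\log\ell)$ terms $\delta_j\le2C_0\ell$, and keep every third remaining term. Each kept term exceeds three times the preceding one.

If $\ell$ terms were kept, two different subsets of them would have the same sum of coefficient vectors. Some nontrivial sum $\sum\pm\delta_j$ would then have absolute value at most $C_0\ell$. But its absolute value is at least half of its largest term, which exceeds $C_0\ell$. Hence $T=O(\ell)$. □

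Suppose that for each real $\hat\tau$ we can compute a finite set $\Theta_{\hat\tau}\subset\Theta$. We regard $-\infty$ as rejected and $+\infty$ as accepted.

**Algorithm 4.2**

**Initialization.**

A1 *If 0 is accepted, set $(\tau^-,\tau^+)=(-\infty,0)$. Otherwise set $(\tau^-,\tau^+)=(0,\infty)$.*

**Iteration.**

A2 *If $\tau^+-\tau^-\le8K$, stop.*

A3 *Set $\hat\tau=2\tau^-+2K$ if $\tau^+=\infty$, and $\hat\tau=2\tau^+-2K$ if $\tau^-=-\infty$. Otherwise set $\hat\tau=(\tau^-+\tau^+)/2$. Compute $\Theta_{\hat\tau}$.*

A4 *Sort $\tau^-$, $\tau^+$ and the elements of $\Theta_{\hat\tau}$ between them. By binary search find two consecutive numbers in this list, the first rejected and the second accepted. Make them the new $\tau^-$ and $\tau^+$.*

A5 *If $\hat\tau\in J:=[\tau^-+K,\ \tau^+-K]$, stop. Otherwise go to A2.*

**Theorem 4.3** *Algorithm 4.2 stops after $O(r\log^2(rD))$ iterations, with $\tau^-<\tau^*\le\tau^++\kappa$. If it stops at A5, then $\hat\tau\in J$ and $\Theta_{\hat\tau}\cap(\tau^-,\tau^+)=\emptyset$.*

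**Proof.** The left endpoint is always rejected and the right endpoint is always accepted, so Corollary 3.3 gives the bounds on $\tau^*$. The last assertion follows from A4 and A5.

All finite endpoints belong to $\Theta$. Consider an iteration that does not stop, so that the new endpoints satisfy $\tau^->\hat\tau-K$ or $\tau^+<\hat\tau+K$.

If the interval remains unbounded, the absolute value $t$ of its finite endpoint is replaced by a number exceeding $2t+K$. If the interval was bounded, with length $t>8K$, its new length is at most $t/2+K\le5t/8$. Lemma 4.1 bounds the number of iterations of each kind. □

## 5 Determination of the largest energy

Theorem 4.3 cannot be applied directly to the linear programs (3.4). The wall of a curve of type L is $\tau$ itself, so these programs have breakpoints that need not lie near $\Theta$. We therefore make the common wall of the logarithmic curves an unknown.

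Let $\mathcal L$ be the set of indices of type L, possibly empty, and put $\mu=\sum_{i\in\mathcal L}x_i$. Problem $Q(\tau,m,b)$ asks for $z\in\mathcal A$ and $\beta\in\mathbb R$ with

$$\begin{aligned}
&(x_i,s_i)\in\Gamma_i, && i\in\mathcal S,\\
&0\le x_i\ \perp\ \sigma_i(e^\tau)-s_i\ge0, && i\in\mathcal N\setminus\mathcal L,\\
&0\le x_i\ \perp\ \beta-s_i\ge0, && i\in\mathcal L,\\
&0\le m-\mu\ \perp\ \beta-b\ge0.
\end{aligned} \tag{5.1}$$

Here $\perp$ means that the product is zero. The pairs $(x_i,s_i)$ for $i\notin\mathcal L$, the pairs $(x_i,s_i-\beta)$ for $i\in\mathcal L$, and the pair $(\mu,\beta)$ form a neutral space of dimension $N+1$. Thus (5.1) is a normal problem in which all curves are staircases.

Let $m=m_0e^{\nu\tau}$ and $b=b_0e^{\nu'\tau}$ with $\nu,\nu'\in\mathbb A$. Let $\omega$ list $m_0$, $b_0$, the coefficients of $N$ equations defining $\mathcal A$, and the coordinates describing the staircases $\Gamma_i$. It has $r=O(N^2)$ entries. We now define the sets $\Theta_{\hat\tau}$ for this family of problems.

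*Case 1: (5.1) is unsolvable at $\hat\tau$.* The criterion of Lemma 2.3 is a linear system $H(z,\beta)\le h(\tau)$ with $O(N)$ rows. Its matrix is constant, and its right-hand sides are exponential sums. Compute a basic solution $\pi$ of
$$\pi\ge0,\qquad H^T\pi=0,\qquad \pi^Th(\hat\tau)=-1.$$
The rows of $H$ in the support of $\pi$ have a one-dimensional space of dependencies, so $\pi$ is proportional to a vector of signed minors of $H$. Let $\Theta_{\hat\tau}$ consist of the critical values of $\pi^Th(\tau)$.

*Case 2: (5.1) is solvable at $\hat\tau$.* Compute a solution, and choose for each pair a segment of its staircase that contains it. Membership in $\mathcal A$ and in these segments is again a system
$$H(z,\beta)\le h(\tau) \tag{5.2}$$
with a constant matrix and $O(N)$ rows. Find a minimal face of (5.2) at $\hat\tau$. Choose a maximal nonsingular submatrix of its equations, and set the remaining variables to zero.

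Cramer's rule now gives a vector $(z(\tau),\beta(\tau))$ that depends linearly on $h(\tau)$ and satisfies (5.2) at $\hat\tau$. Let $\Theta_{\hat\tau}$ consist of:

- the critical values of the slacks in (5.2);
- the critical values of the $x_i(\tau)$ of types P and R;
- the points where a term of such an $x_i(\tau)$, with exponent different from $\alpha_i$, has absolute value $e^{\alpha_i\tau}$.

In both cases we use $O(1)$ LPs and Gaussian elimination, and $|\Theta_{\hat\tau}|=O(N)$. After clearing a common factor, the coefficients involved are integer polynomials in $\omega$, formed from minors of order $O(N)$. Hence $\Theta_{\hat\tau}\subset\Theta$ with $D=O(N\log N)$.

By Theorem 4.3, Algorithm 4.2 uses $O(N^2\log^3N)$ LPs. If it stops at A5, each of the sums above is either identically zero or has the same dominant term throughout $J$. So its sign on $J$ is its sign at $\hat\tau$. In Case 1, problem (5.1) is unsolvable on all of $J$. In Case 2, $(z(\tau),\beta(\tau))$ solves it on all of $J$, and we say that the search has produced a *solution family*.

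We need two more lemmas.

**Lemma 5.1** *At $\tau_1=\tau^*+2N$, problem $Q(\tau_1,e^{\tau_1},-e^{-\tau_1})$ is solvable, and every solution has $\beta\le\tau_1$.*

**Proof.** Put $\gamma=e^{\tau_1}\ge2NE$ and $b=-e^{-\tau_1}<\tau_1$. The point $z^*$ with $\beta=\max(b,\tau^*)$ satisfies the criterion of Lemma 2.3.

Suppose that a solution has $\beta>\tau_1$. Then $\mu=\gamma$. Apply Lemma 3.1 with wall $\beta$ on $\mathcal L$ and walls $\sigma_i(\gamma)$ elsewhere. The right-hand side of (3.3) is zero.

By (3.1), each term outside $\mathcal L$ is at least $-\gamma$. For $i\in\mathcal L$ we have $s_i^*\le\tau^*$ and
$$x_i^*(\beta-s_i^*)\le E(\beta-\tau^*)+E.$$
Therefore $(\gamma-NE)(\beta-\tau^*)\le N\gamma$. This gives $\beta\le\tau^*+2N$, a contradiction. □

**Lemma 5.2** *Given an exponential sum $\beta(\tau)=\sum_\nu b_\nu e^{\nu\tau}$, one can compute in $O(1)$ operations a list of numbers such that every root of $\beta(\tau)=\tau$ is within $C$ of the list.*

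**Proof.** The list contains $b_0$ and the critical values of $\beta-b_0$. For each $\nu\ne0$ with $b_\nu\ne0$, it also contains
$$u_\nu+\nu^{-1}\log(1+|u_\nu-b_0|),\qquad\text{where } u_\nu=-\nu^{-1}\log|b_\nu|.$$

Let $\tau$ be a root and put $t=|\tau-b_0|$. We may assume that $t>1$ and that $\tau$ is at distance at least $K$ from the critical values. Then some term of $\beta-b_0$ dominates, which gives
$$\tau=u_\nu+\nu^{-1}\log t+O(1).$$
It follows that $\big||u_\nu-b_0|-t\big|\le C(1+\log t)$. Hence $ct\le1+|u_\nu-b_0|\le Ct$, which proves the assertion. □

Let $\lambda<1$ be the largest of 0 and the numbers $1-\alpha$. Let $R=C_1N$, where $C_1$ is a sufficiently large constant.

**Algorithm 5.3**

B1 *Start a list of candidates, containing $\log\bar w$ if $\bar w>0$.*

B2 *Run Algorithm 4.2 for $Q(\tau,e^\tau,-e^{-\tau})$, and add its finite endpoints to the list. If it produces no solution family, go to B5.*

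B3 *If $\tau^-=-\infty$, put $\bar m(\tau)=0$ and substitute $m=0$ in the family. Otherwise put*
$$\tau_0=\tau^-+K,\qquad \bar m(\tau)=e^{\tau_0+\lambda(\tau-\tau_0)},$$
*run Algorithm 4.2 for $Q(\tau,2\bar m(\tau),\tau_0)$, and add its finite endpoints to the list. If this second search produces no solution family, go to B5.*

B4 *Apply Lemma 5.2 to the function $\beta(\tau)$ of the family obtained in B3, and add the resulting numbers to the list.*

B5 *Test all numbers $t+j$, where $t$ is a candidate and $j$ is an integer with $|j|\le3R+1$. Let $\bar\tau$ be the least accepted one, and return $\gamma=e^{\bar\tau+\kappa}$.*

**Theorem 5.4** *Algorithm 5.3 uses $O(N^2\log^3N)$ LPs and returns a number $\gamma$ with*
$$E\le\gamma\le CNE. \tag{5.3}$$

**Proof.** There are at most two searches and $O(1)$ candidates, which gives the count. By Corollary 3.3 it suffices to find a candidate within $3R$ of $\tau^*$.

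Suppose that none of the candidates from B1–B3 has this property. By Theorem 4.3, every search that is run then stops at A5, and its interval $J$ contains
$$I=[\tau^*-R,\ \tau^*+R].$$
Moreover $e^\tau\ge\bar w$ on $I$, and $\tau_1\in I$. By Lemma 5.1 the first search produces a solution family, with $\beta(\tau_1)\le\tau_1$.

*Step 1: the bound on $\mu$ can be lowered.* In the first family, $m=e^\tau$ is the only parameter with exponent 1. All the other exponents are at most $\lambda$. For $\tau$ in the first interval $J$, substitute $\bar m(\tau)\le e^\tau$ for $m$. We claim that all slacks remain nonnegative.

If the term containing $m$ does not dominate a slack, reducing it leaves the dominant term dominant. Suppose that it does dominate. If $\tau^-=-\infty$, it must be the only term, and the slack becomes zero. If $\tau^-$ is finite, the term dominates at $\tau_0$. From there on $\bar m$ grows at least as fast as every other term, so it still dominates.

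We thus obtain a solution $(z',\beta')$ of $Q(\tau,\bar m(\tau),-e^{-\tau})$ on the same segments. Compare it with the original solution at the same $\tau$. All pairs except $(\mu,\beta)$ have zero product of increments, so neutrality gives $(\mu-\mu')(\beta-\beta')=0$.

If the last segment is $\beta=b$, then $\beta'=\beta$. If it is $\mu=m$, then either $\mu'\ne\mu$ or nothing has changed. In every case $\beta'=\beta$.

*Step 2: properties of the family in B3.* We claim that B3 yields a family satisfying
$$\beta(\tau_1)\le\tau_1,\qquad\text{and}\qquad \mu(\tau)\le2e^\tau,\quad \mu(\tau)\,(\tau-\beta(\tau))\le Ce^\tau\quad(\tau\in I). \tag{5.4}$$
If $\bar m=0$, this follows from Step 1, because $\mu=0$.

Otherwise, $z'$ with the wall $\max(\beta',\tau_0)$ satisfies the criterion of Lemma 2.3 for $Q(\tau_1,2\bar m(\tau_1),\tau_0)$. So the second search produces a family.

Suppose that this family had $\beta>\max(\beta',\tau_0)$ at $\tau_1$. Then $\mu=2\bar m>\mu'$, and so $(\mu-\mu')(\beta-\beta')>0$. All the other pairs of the two solutions lie on common monotone curves, which contradicts neutrality. Hence $\beta(\tau_1)\le\max(\beta',\tau_0)\le\tau_1$.

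Finally, on $I$ we have $\mu\le2\bar m\le2e^\tau$ and $\beta\ge\tau_0$, so
$$\mu\,(\tau-\beta)\le2e^\tau(\tau-\tau_0)\,e^{-(1-\lambda)(\tau-\tau_0)}\le\frac{2e^\tau}{1-\lambda}.$$
This proves (5.4). From now on we use only this family.

*Step 3: the other components are small on $I$.* If $\tau\in I$ and $\beta(\tau)\le\tau$, then $z(\tau)$ is admissible for $\sigma(e^\tau)$, and
$$G_{\sigma(e^\tau)}(z(\tau))=\mu(\tau)(\tau-\beta(\tau))\le Ce^\tau. \tag{5.5}$$
At $\tau_1$, Lemma 3.2(i) gives $x_i(\tau_1)\le CNe^{\alpha_i\tau_1}$.

Let $i$ be of type P or R, with $x_i\not\equiv0$. The sum $x_i$ has a fixed dominant term on $I$. This remains true after substituting $m=0$, which only deletes a term. Write the absolute value of the dominant term as $\rho(\tau)e^{\alpha_i\tau}$. Then $\rho(\tau_1)\le CN$.

Either $\rho$ is constant, or $\rho(\tau)=e^{(\nu-\alpha_i)(\tau-t)}$ for a point $t\in\Theta_{\hat\tau}$, which lies outside $I$. In the second case, $\rho>1$ on $I$ would imply $\rho(\tau_1)\ge e^{c(R-2N)}$. This is impossible for large $C_1$, so $\rho<1$ on $I$.

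Together with (5.4), this shows for types P, R and L that
$$x_i(\tau)\le CNe^{\alpha_i\tau}\qquad(\tau\in I), \tag{5.6}$$
where $C$ does not depend on $C_1$.

*Step 4: a root lies near $\tau^*$.* Put $\tau_2=\tau^*-R$. If $\beta(\tau_2)\le\tau_2$, then (5.5), (5.6) and Lemma 3.2(iii) give $E\le CN^Ce^{-R}E$. This is false for large $C_1$.

Hence $\beta(\tau_2)>\tau_2$, while $\beta(\tau_1)\le\tau_1$. So $\beta(\tau)=\tau$ has a root in $I$. By Lemma 5.2, step B4 supplies a candidate within $R+C\le3R$ of $\tau^*$. □

## 6 Identification of a dominant component

Once $E$ is known approximately, the components of comparable energy can be computed by convex minimization on a cube. We use the standard bound for the ellipsoid method [3, Theorem 2.4]. A convex function on $[0,1]^d$, $d\ge2$, with oscillation at most $V$ can be minimized within $\delta<V$ using $O(d^2\log(dV/\delta))$ evaluations of the function and a subgradient.

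**Theorem 6.1** *Let $\gamma$ satisfy (5.3), and let $0<h\le\alpha_0/3$. With $O(N^2\log(N/h))$ LPs one can find $j\in\mathcal N$ and $\hat x>0$ such that*
$$E_j^*\ge E/2,\qquad |\log(\hat x/x_j^*)|\le h. \tag{6.1}$$

**Proof.** Put $\eta=c_1h^2/N^2$, where $c_1$ is a sufficiently small constant. Call a curve of type B *small* if its energy is less than $\eta\gamma$.

*Step 1: windows.* For every $i\in\mathcal N$ that is not small we define a window $[\underline x_i,\overline x_i]$. For types P, R and L take
$$\underline x_i=(\eta\gamma)^{\alpha_i},\qquad\overline x_i=\gamma^{\alpha_i}.$$
For type B take $\overline x_i=\max\{x_i:z\in\Omega(\gamma)\}$ and $\underline x_i=\eta\overline x_i/(4N)$. Since $z^*\in\Omega(\gamma)$, Lemma 3.2(i) shows that
$$x_i^*\le\overline x_i\le2N\gamma\,x_i^*/E_i^*\le2Nx_i^*/\eta.$$
In particular $x_i^*\ge2\underline x_i$ for type B. For all types, $x_i^*\le\overline x_i$. Put $\underline s_i=\psi_i(\underline x_i)$ and $\overline s_i=\psi_i(\overline x_i)$.

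*Step 2: truncated curves.* Let $\tilde f_i$ be the convex function with domain $[0,\overline x_i]$ such that $\tilde f_i(0)=0$ and $\tilde f_i'(x)=\psi_i(\max(x,\underline x_i))$. Replace $\Gamma_i$ by the graph of $\partial\tilde f_i$. Replace each small curve by $\{x\ge0,\ s\le0,\ xs=0\}$, and put $\overline s_i=0$ for it.

Let $\tilde G\ge0$ be the sum of the gaps of all $N$ curves after these replacements. The gap of $(x_i^*,s_i^*)$ is zero if $x_i^*$ lies in its window. Below the window it equals $x_i^*(\underline s_i-s_i^*)$, which is at most $\eta\gamma$ by (3.1). For a small curve it equals $E_i^*$. Therefore
$$\tilde G(z^*)\le N\eta\gamma. \tag{6.2}$$

*Step 3: minimization.* On the points admissible for $\overline s$, which include $z^*$, we have
$$\tilde G(z)=G_{\overline s}(z)+\sum_i\big[\tilde f_i(x_i)-\overline s_ix_i+\tilde f_i^*(s_i)\big], \tag{6.3}$$
where the sum is over the indices with windows.

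The function $\tilde f_i^*$ is nondecreasing and is constant below $\underline s_i$. In minimizing (6.3) we may therefore replace its argument by a new variable $v_i\in[\underline s_i,\overline s_i]$ with $v_i\ge s_i$.

Rescale the variables $x_i\in[0,\overline x_i]$ and $v_i$ to a vector $u(z,v)\in[0,1]^d$, with $d\le2N$. The sum in (6.3) becomes a convex function $\Phi(u)$, given in closed form. It is Lipschitz in the $\ell_1$ norm, with constant
$$W=\max_i\overline x_i(\overline s_i-\underline s_i)\le(4N/\eta)^C\gamma.$$

Define
$$\Psi(u')=\min\{G_{\overline s}(z)+W\|u(z,v)-u'\|_1\},$$
where the minimum is over the polyhedron of pairs $(z,v)$ just described. This function is finite, convex and $W$-Lipschitz. One LP and its dual give its value and a subgradient.

The minimum of $\Psi+\Phi$ on the cube is at most $\tilde G(z^*)$. Conversely, a minimizer $(z,v)$ in the definition of $\Psi(u')$ satisfies $\tilde G(z)\le\Psi(u')+\Phi(u')$. The ellipsoid method with $\delta=\eta\gamma$ therefore finds, after $O(N^2\log(N/h))$ LPs, a point $z\in\mathcal A$ with
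$$\tilde G(z)\le(N+1)\eta\gamma. \tag{6.4}$$

*Step 4: accuracy.* On $\mathcal A$, the function $\tilde G$ is a sum of convex functions of single coordinates and an affine function. It is nonnegative at the midpoint of $z$ and $z^*$. Hence (6.2) and (6.4) give
$$\frac{\tilde f_i(x_i)+\tilde f_i(x_i^*)}2-\tilde f_i\Big(\frac{x_i+x_i^*}2\Big)\le(N+1)\eta\gamma\le Cc_1h^2E. \tag{6.5}$$

Let $X=\max(x_i,x_i^*)$, and suppose that $E_i(X)\ge E/2$. For small $c_1$, the curve is not small and $[X/2,X]$ lies in its window.

The left-hand side of (6.5) does not decrease when the smaller argument decreases. So if $\min(x_i,x_i^*)\le(1-h/2)X$, it is at least $ch^2E$ by (2.7). This contradicts (6.5) for small $c_1$. Thus $|\log(x_i/x_i^*)|\le h$, and the two energies differ by a factor of at most $e^{h/\alpha_0}$.

Choose $j$ to maximize $E_i(x_i)$, and put $\hat x=x_j$. The preceding estimate applies to an index with $E_i^*=E$, so $E_j(x_j)\ge e^{-h/\alpha_0}E\ge E/2$. It then applies to $j$ as well, and $E_j^*\ge e^{-2h/\alpha_0}E\ge E/2$. □

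## 7 The complexity of the elimination algorithm

We now remove the nonlinear curves one at a time. A replacement may move components of much smaller energy by any amount, so the energies are recomputed after each replacement. We will see that the components already treated hardly move.

Let $0<\epsilon\le1$, and put
$$k_0=C_2N+2,\qquad h=\min(\epsilon,\ c_2/N).$$
The integer constant $C_2$ is determined in the proof of Lemma 7.2. The constant $c_2$ is then chosen sufficiently small; in particular $k_0h\le1$ and $h\le\alpha_0/3$.

**Algorithm 7.1**

**Initialization.**

C1 *Form the normal problem by Lemma 2.2, and test it by Lemma 2.3. If it is unsolvable, report this and stop.*

**Iteration.**

C2 *If all remaining nonlinear curves are of type P, or if there are none, test by one LP whether the current problem has a solution with $x_i=0$ and $s_i\le0$ for all $i\in\mathcal N$. If so, output it and stop.*

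C3 *Now $E>0$. Compute $\gamma$ by Algorithm 5.3, and then $j$ and $\hat x$ by Theorem 6.1.*

C4 *Replace $\Gamma_j$ by the staircase through the nodes*
$$\big(\hat xe^{lh},\ \psi_j(\hat xe^{lh})\big),\qquad l=-k_0,\dots,k_0.$$
*Join consecutive nodes by a horizontal and a vertical segment, and end the staircase with two vertical rays. Go to C2.*

**Lemma 7.2** *If the initial normal problem is solvable, Algorithm 7.1 makes at most $N$ replacements and outputs an $\epsilon$-solution of that problem.*

**Proof.** By (6.1), a solution of the current problem lies in the domain and range of the new staircase. So Lemma 2.3 shows that solvability is preserved. Each iteration removes one nonlinear curve.

Let $z^\ell$ be a solution after $\ell$ replacements, the last one being the output. Let $E^\ell$ be the largest remaining energy at that stage, or 0 if no nonlinear curve remains.

Consider the replacement of $\Gamma_j$ at stage $\ell$. By (2.7) and (6.1), the rectangle spanned by two nodes whose indices differ by $d$ has area between
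$$c\,d^2h^2E^\ell\qquad\text{and}\qquad C\,d^2h^2E^\ell. \tag{7.1}$$
These constants do not depend on $k_0$, since $k_0h\le1$.

The point $(x_j^\ell,s_j^\ell)$ lies in a rectangle with $d=1$. Its product of increments with any point of the staircase is therefore at least $-Ch^2E^\ell$. The other curves are unchanged, so their products of increments are nonnegative. From (2.5) we obtain
$$(x_i^{\ell+1}-x_i^\ell)(s_i^{\ell+1}-s_i^\ell)\le Ch^2E^\ell\qquad\text{for all }i. \tag{7.2}$$

The energies of type B are constant. If some other remaining curve had energy above $(1+1/N)E^\ell$ at stage $\ell+1$, then by (2.8) its product in (7.2) would be at least $cE^\ell/N^2$. This is impossible for small $c_2$. Thus $E^{\ell+1}\le(1+1/N)E^\ell$, and
$$E^{\ell'}\le3E^\ell\qquad\text{for all }\ell'\ge\ell. \tag{7.3}$$

We now follow the component $j$ from stage $\ell$ onward. Every point of the old curve or of the staircase is comparable with every node in the componentwise order. Define its *position* as the number of nodes that are less than or equal to it. By (6.1), the position at stage $\ell$ lies between $k_0$ and $k_0+2$.

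If the position changes by $d+1$ in one stage, then $d+1$ consecutive nodes lie between the two points. By (7.1), (7.2) and (7.3),
$$c\,d^2h^2E^\ell\le3Ch^2E^\ell.$$
So the position changes by at most a constant in each stage. We take $C_2$ to be this constant.

The final position then lies between 1 and $2k_0$. The final point $(x_j,s_j)$ thus lies between two consecutive nodes, and $s_j=\psi_j(e^\theta x_j)$ for some $|\theta|\le h\le\epsilon$. Components that were never replaced lie exactly on their curves. □

The reduction above uses no particular LP algorithm. To count operations we use the following result of [11], in the form given in [17, Theorem 1]: *a linear program with arbitrary real data can be solved exactly, or certified infeasible or unbounded, by a deterministic algorithm whose number of operations is polynomial in the numbers of variables and constraints.*

**Theorem 7.3** *Fix the finite set of exponents $\mathcal P$. Let $F$ have the form (2.2), with $M+M^T$ positive semidefinite, $w_j>0$, and otherwise arbitrary real data. Let $N=3n+k$ and $0<\epsilon\le1$. Algorithm 7.1 either reports correctly that (2.3) has no solution, or finds an $\epsilon$-solution in the sense of Definition 2.1. It solves*
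$$O\big(N^3(\log^3N+\log(1/\epsilon))\big)$$
*linear programs, each of size polynomial in $N$, and performs $N^{O(1)}\log(2/\epsilon)$ other operations.*

*Consequently, with the LP algorithm of [11, 17], the total number of arithmetic operations, comparisons and evaluations of exp and log is $N^{O(1)}\log(2/\epsilon)$.*

**Proof.** Correctness follows from Lemmas 2.2, 2.3 and 7.2. There are at most $N$ replacements. By Theorems 5.4 and 6.1, each one uses $O(N^2\log^3N+N^2\log(N/\epsilon))$ LPs, with polynomially many other operations per LP. Every staircase has $O(N)$ segments, independently of $\epsilon$, so all the LPs have polynomial size. □

We close with four applications. In each of them $M$ is skew-symmetric, so the linear constraints hold exactly.

**Corollary 7.4** *With the LP algorithm of [11, 17], each of the following can be computed from real data in a number of operations polynomial in the dimensions and linear in $\log(2/\epsilon)$.*

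*(a) (Entropy optimization.) If $Ay=b$ has a positive solution, then for any cost vector $q$: vectors $y>0$ and $\pi$ with $Ay=b$ and*
$$|\log y_i+q_i-(A^T\pi)_i|\le\epsilon\quad\text{for all }i.$$

*(b) (Logit equilibrium.) For a zero-sum matrix game and any positive temperature: mixed strategies in which every probability is within a factor $e^{2\epsilon}$ of the logit response to the opponent's strategy.*

*(c) (Proportional fairness.) If $A\ge0$ has no zero column and $b,w>0$: an exact maximizer of $\sum_je^{\theta_j}w_j\log y_j$ subject to $Ay\le b$, for some $|\theta_j|\le\epsilon$.*

*(d) (Traffic equilibrium.) For a multicommodity network with routable demands, whose delays are polynomials of fixed degree with nonnegative coefficients: a feasible flow in which every used path of every commodity is within a factor $e^{2\epsilon}$ of a shortest one.*

**Proof.** All four problems are solvable, and we apply Theorem 7.3. In the following operators, logarithms and quotients are taken componentwise.

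For (a), take $F(y,\pi)=(q+\log y-A^T\pi,\ Ay-b)$ with $\pi$ free.

For (b), absorb the temperature into the payoff matrix $A$ and take
$$F(y,y',\pi,\pi')=(\log y+Ay'-\pi\mathbf 1,\ \ \log y'-A^Ty-\pi'\mathbf 1,\ \ \mathbf 1^Ty-1,\ \ \mathbf 1^Ty'-1)$$
with $\pi,\pi'$ free.

For (c), take $F(y,\pi)=(A^T\pi-w/y,\ b-Ay)$.

For (d), use the arc flows and node potentials of each commodity. Every nonconstant monomial of a delay is a term of (2.2). An $\epsilon$-solution is an exact equilibrium for delays that differ from the given ones by factors between $e^{-\epsilon}$ and $e^\epsilon$. □

Theorem 7.3 bounds the backward error in a unit-cost model. It does not bound the bit length of intermediate numbers or the forward error of each component, and it does not identify the complementary partition of the unperturbed problem. Its dependence on $\epsilon$ is logarithmic, whereas the local Newton phase of [13] has a doubly logarithmic dependence under additional regularity assumptions.

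## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

[3] S. Bubeck. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 8:231–357, 2015.

[4] B. Cui, H. Li, and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

[5] D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 2024.

[6] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 19:390–409, 1994.

[7] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

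[8] N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20:545–568, 2000.

[9] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4:414–424, 1979.

[10] G. J. Minty. Monotone networks. *Proceedings of the Royal Society of London A*, 257:194–212, 1960.

[11] OpenAI. Preprint giving a deterministic strongly polynomial algorithm for linear programming, 2026. Cited as reported in [17].

[12] F. A. Potra and Y. Ye. A quadratically convergent polynomial algorithm for solving entropy optimization problems. *SIAM Journal on Optimization*, 3:843–860, 1993.

[13] F. A. Potra and Y. Ye. Interior-point methods for nonlinear complementarity problems. *Journal of Optimization Theory and Applications*, 88:617–642, 1996.

[14] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, volume 1, pages 429–478. Kluwer, 1998.

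[15] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, New York, 1984.

[16] S. Smale. Mathematical problems for the next century. *The Mathematical Intelligencer*, 20(2):7–15, 1998.

[17] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[18] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[19] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[20] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[21] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45:1729–1761, 2016.
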